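# Instance-Optimal Algorithms for Level Set Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In level set estimation, a learner takes noisy, adaptively placed measurements of an unknown function and decides where it exceeds a threshold. Mason et al. (2022) asked for one algorithm that does as well on each function as any algorithm could, and came within logarithmic factors for linear functions. We meet this goal up to constant factors for every kernel, and for every symmetric convex class of functions.

Call an algorithm valid if it mislabels each given point with probability at most $\delta$. Compare with the best valid $n$-sample algorithm designed with knowledge of the true function. Using $O(n+\log(1/\delta))$ samples, our algorithm leaves unlabeled at most $1+\eta$ times as much of the domain, plus $\delta$. The hidden constant is independent of the kernel, the gaps, and the size and dimension of the domain.

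The competitor must be valid on a dilation of the class, and we find the critical dilation exactly. It is $\sqrt2$ for kernels and $3$ for general symmetric classes, and below it no constant factor is possible. For implicit thresholds we show that no dilation suffices. We give a nearly minimax algorithm for that problem on every convex class.

## 1 Introduction

A level set is the region in which a function exceeds a threshold, and level set estimation is the task of locating it from noisy evaluations. Suppose a regulator must decide which parcels of a former industrial site contain lead above the legal limit. Soil assays are noisy and expensive, and each one also carries information about nearby parcels. Every verdict must be reliable, so parcels without enough evidence stay undecided. Where should the assays be taken so that as little land as possible stays undecided?

Mason et al. (2022) proposed a demanding standard for this problem: a single algorithm should match, on each function, the best algorithm for that function. Their algorithm MELK approaches this standard for linear functions on a finite domain $\mathcal X$. It loses $\log|\mathcal X|$ in a union bound, which on a $d$-dimensional grid is at least of order $d$. It loses another factor $\log(1/\Delta_{\min})$ because it discovers one scale at a time how far each point is from the threshold. For kernels and misspecified models, they give an upper bound but no lower bound.

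We show that, when reliability is required point by point, the standard can be met with no logarithmic loss in all of these models. Our algorithm never estimates the optimal design. That design depends on the unknown gaps, but each point's preference between two designs does not: it prefers the one that gives it a shorter confidence interval.

We therefore let the points vote. There is always a lottery over small committees of designs that no single design beats on more than a small expected fraction of the voters. In particular, the unknown optimal design does not. Boosting then takes care of the outvoted points. It needs $O(\log(1/\delta))$ rounds, and these cost nothing extra, because as many repetitions are needed to reach confidence $\delta$ anyway.

After stating the problem and reviewing earlier work, we treat explicit thresholds in Section 3 and implicit thresholds in Section 4. Each section gives a lower bound, an algorithm, and its guarantee. The appendices contain the proofs.

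### 1.1 Problem statement

The unknown function $f$ belongs to a known compact convex class $\mathcal F\subset[-B,B]^{\mathcal X}$. A query at $x$ returns $f(x)$ plus noise that, given the past and the query, has mean zero and variance at most $\sigma^2$, where $\sigma>0$. We write $v=\sigma^2+4B^2$.

The domain $\mathcal X$ is finite and carries a known probability measure $\nu$, such as normalized area. Our main bounds do not involve $|\mathcal X|$, so a continuous domain can be discretized as finely as desired.

**Explicit Level Set Estimation:** Given $\alpha\in\mathbb R$, the margin of $x$ is $m_x(f)=f(x)-\alpha$.

**Implicit Level Set Estimation:** Given $\epsilon\in(0,1)$, the margin of $x$ is $m_x(f)=f(x)-(1-\epsilon)\max_z f(z)$.

An algorithm samples adaptively, stops at a time $T$, and outputs labels $\hat s_x\in\{+1,-1,0\}$, where $0$ means unlabeled. Fix a tolerance $\beta\ge0$. A label $s\ne0$ is *wrong* at $x$ if $s\,m_x(f)\le-\beta$. The choice $\beta=0$ asks for exact signs.

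An algorithm is **$\delta$-valid on a class $\mathcal C$** if, for every $f\in\mathcal C$ and every $x$, it outputs a wrong label at $x$ with probability at most $\delta$. This is the guarantee that pointwise confidence intervals provide. Replacing $\delta$ by $\delta/|\mathcal X|$ makes it simultaneous over $\mathcal X$. The loss of an algorithm $\mathcal A$ and the benchmark are

$$
U(\mathcal A,f)=\mathbb E_f\,\nu\{x:\hat s_x=0\},\qquad 
\mathrm{OPT}_n(f;\mathcal C)=\inf_{\mathcal A}U(\mathcal A,f).
$$

In the benchmark the noise is $\mathcal N(0,\sigma^2)$, and the infimum is over all algorithms that are $\delta$-valid on $\mathcal C$ and satisfy $\mathbb E_fT\le n$. The competitor may be fully adaptive and tailored to $f$. It need not even stop on other functions.

## 2 Related Works

Most Gaussian process methods for level sets greedily optimize an acquisition function (Bryan et al., 2005; Gotovos et al., 2013; Bogunovic et al., 2016; Shekhar and Javidi, 2019). Their guarantees, where available, are expressed through information gain or smoothness. The closest work to ours is Mason et al. (2022), which builds on the experimental design methods of Fiez et al. (2019) and Camilleri et al. (2021). Shekhar and Javidi (2022) prove instance-dependent lower bounds for regret in kernel bandits.

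In the bandit literature, Locatelli et al. (2016) treat unstructured thresholding, and Cheshire et al. (2020, 2021) treat particular one-dimensional shape constraints. For linear best-arm identification, Katz-Samuels et al. (2020) replace the union bound by a Gaussian width but keep a factor for the number of gap scales. Degenne et al. (2020) and, in great generality, Degenne and Serré (2026) attain instance-wise lower bounds as $\delta\to0$. The implicit problem is studied by Mason et al. (2020), Al Marjani et al. (2022) and Li et al. (2025). Chen and Rakhlin (2025) select among convex hypotheses at a cost logarithmic in their number, which for level sets can be $2^{|\mathcal X|}$.

We borrow several tools:

- Confidence intervals whose length is a modulus of continuity are due to Donoho (1994).
- The committee lemma is the stable lottery theorem of Cheng et al. (2020), a relative of maximal lotteries (Fishburn, 1984).
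- Our kernel design is a proportionally fair allocation (Kelly, 1997). Im et al. (2018) use this principle to schedule jobs of unknown size.
- Capped boosting weights come from MadaBoost (Domingo and Watanabe, 2000).
- Section 4 uses tests between convex sets in the style of Goldenshluger et al. (2015), and the influence function of Catoni (2012).

## 3 Explicit Level Set Estimation

We first ask what it costs to verify labels when $f$ is known. A *design* is a vector $\mu\in[0,\infty)^{\mathcal X}$ with mass $|\mu|=\sum_y\mu_y$. Write $\langle g,h\rangle_\mu=\sum_y\mu_yg(y)h(y)$, and let $\|\cdot\|_\mu$ be the associated seminorm.

To label $x$ reliably, an algorithm must distinguish $f$ from every function for which that label would be wrong. Accordingly, we say that $\mu$ **certifies $x$ at $f$ in $\mathcal C$** if, for some sign $s$,

$$
g\in\mathcal C\ \text{ and }\ s\,m_x(g)\le-\beta\quad\Longrightarrow\quad\|g-f\|_\mu>1 .
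$$

Increasing $\mu$ preserves certification. Define

$$
u_t(f;\mathcal C)=\min_{|\mu|=t}\ \nu\{x:\mu\text{ does not certify }x\text{ at }f\text{ in }\mathcal C\}.
$$

Let $\mathrm{kl}$ denote the binary relative entropy.

**Theorem 1.** *Let $\eta\in(0,1]$, $\delta\le\eta/10$, $n>0$ and $f\in\mathcal C$. In both the explicit and the implicit problem,*

$$
\mathrm{OPT}_n(f;\mathcal C)\ge(1-\eta/4)\,u_t(f;\mathcal C),\qquad\text{where }\ t=\frac{n}{\sigma^2\,\mathrm{kl}(\eta/8,\delta)}. \tag{1}
$$

**Remark.** This is the usual change of measure, applied point by point. Suppose $\mathcal C$ consists of all linear functions, $\beta=0$, and $\nu$ has full support. Then $u_t=0$ exactly when

$$
t>\rho^*:=\min_{|\lambda|=1}\max_x\frac{\|x\|^2_{(\sum_y\lambda_yyy^\top)^{-1}}}{(f(x)-\alpha)^2},
$$

and $\rho^*$ is the quantity in the lower bound of Mason et al. (2022).

### 3.1 Algorithm

Our algorithm, BOLD (Boosting Over Lotteries of Designs), runs $O(\log(1/\delta))$ rounds of equal size. Each round produces confidence intervals at a constant confidence level and turns them into one vote per point. Points that often fail to vote gain weight in the next design. Weights are capped at $\nu_x$, so hopeless points cannot take over the budget.

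Let $\Phi(z)=e^z$ for $z\le0$ and $\Phi(z)=1+z$ for $z\ge0$.

> **Algorithm 1: BOLD**
>
> **Input:** $t>0$, $\delta$, $\eta$. Set $\tau=\eta/12$, $K=\lceil\tau^{-1}\log(1/\delta)\rceil$, and $Z_x=0$ for all $x$.
>
> **For** $k=1,\dots,K$:
> 1. Set $z_x=Z_x-\tau(k+K)$ and $w_x=\nu_x\,(\Phi(z_x+1)-\Phi(z_x))$.
> 2. Choose a design $\mu$ for the weights $w$.
> 3. Query $N$ independent draws from $\mu/|\mu|$. Form a closed interval $I_x$ for each $f(x)$.
> 4. Set $b_x=+1$ if $I_x\subset(\alpha-\beta,\infty)$. Otherwise set $b_x=-1$ if $I_x\subset(-\infty,\alpha+\beta)$. Otherwise set $b_x=0$ and increase $Z_x$ by one.
>
> **Return** for each $x$ a sign that received at least $\tau K$ votes, or $0$ if neither sign did.

Steps 2 and 3 have a general version and a kernel version.

**General classes.** Let $D=\mathcal F-\mathcal F$ and define

$$
\omega_x(\mu)=\max\{h(x):h\in D,\ \|h\|_\mu\le1\}.
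$$

Let $S$ be the finite set of designs of mass $2t$ whose entries are multiples of $t/|\mathcal X|$, and let $J=\lceil6/\tau\rceil$. Lemma 9 gives a distribution over $J$-tuples from $S$ such that

$$
\mathbb E\,w\Big\{x:\omega_x(\mu')<\min_{j\le J}\omega_x(\mu_j)\Big\}\le\frac{w(\mathcal X)}{J+1}\qquad\text{for every }\mu'\in S. \tag{2}
$$

Draw a tuple and put $\mu=\sum_j\mu_j$. Take $N=\lceil32v|\mu|/\tau\rceil$ and use the intervals of Lemma 8, which have length at most $\omega_x(\mu)$.

**Kernels (BOLD-K).** Let $\mathcal F=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le1\}$ for a feature map $\phi$ into a Hilbert space, with every $\phi(x)\ne0$. Other radii are handled by rescaling $\phi$. Put

$$
A(\mu)=\sum_y\mu_y\phi(y)\phi(y)^\top,\qquad V_x(\mu)=\|\phi(x)\|^2_{(A(\mu)+I)^{-1}} .
$$

Given $\zeta\in(0,1/3]$, let $J=\lceil6/(\tau\zeta^2)\rceil$ and $N=\lceil8vJt/(\tau\zeta^2)\rceil$. Choose

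$$
\mu\in\arg\min_{|\mu|=Jt}\ \sum_xw_x\log V_x(\mu). \tag{3}
$$

From the samples $(x_i,y_i)$, form

$$
\hat f(x)=\frac{|\mu|}N\sum_{i=1}^N\phi(x)^\top(A(\mu)+I)^{-1}\phi(x_i)\,y_i,\qquad I_x=\Big[\hat f(x)\pm(1+\zeta)\sqrt{V_x(\mu)}\Big].
$$

**Computational Considerations.** Problem (3) is convex. The quantity $V_x$ is a Gaussian process posterior variance, so both $V_x$ and $\hat f$ can be computed from the kernel matrix. BOLD-K solves (3) only $K$ times, whatever the budget. The general version solves a finite but exponentially large zero-sum game, and we make no efficiency claim for it.

### 3.2 Optimal sample complexity for explicit level set estimation

**Theorem 2.** *Let $\eta\in(0,1]$, $\delta\le\eta/10$ and $t>0$. BOLD is $\delta$-valid on $\mathcal F$, uses $O(\eta^{-3}(1+vt)\log(1/\delta))$ samples, and satisfies*

$$
U(\mathrm{BOLD},f)\le\frac{u_t(f;f+D)}{1-\eta/3}+\delta\qquad\text{for every }f\in\mathcal F .
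$$

*In particular, let $\mathcal F=-\mathcal F$ and choose $t$ as in (1). Then BOLD uses at most $C_\eta(vn/\sigma^2+\log(1/\delta))$ samples, where $C_\eta$ depends only on $\eta$, and*

$$
U(\mathrm{BOLD},f)\le(1+\eta)\,\mathrm{OPT}_n(f;3\mathcal F)+\delta\qquad\text{for every }f\in\mathcal F .
$$

**Theorem 3.** *Let $\mathcal F$ be the unit ball of any kernel and let $c>\sqrt2$. Take $\eta,\delta,t$ as in Theorem 1 and $\zeta=\min\{1/3,(c-\sqrt2)/6\}$. BOLD-K is $\delta$-valid on $\mathcal F$, uses at most $C_{\eta,c}(vn/\sigma^2+\log(1/\delta))$ samples, and satisfies*

$$
U(\text{BOLD-K},f)\le(1+\eta)\,\mathrm{OPT}_n(f;c\mathcal F)+\delta\qquad\text{for every }f\in\mathcal F .
$$

*With a pilot estimate in each round, the same holds with $C_{\eta,c}\big(n+(1+B/\sigma)^4\log(1/\delta)\big)$ samples.*

For kernels, then, knowing $f$ in advance is worth only a constant factor in samples and an additive term that does not grow with $n$. Theorem 2 also covers misspecified kernel models, since the sum of a kernel ball and a sup-norm ball is symmetric and convex.

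Both theorems require the competitor to be valid on a dilation of $\mathcal F$. The classical linear lower bound requires more, namely validity for all linear functions. The next theorem shows that our dilation factors cannot be lowered.

**Theorem 4.** *Fix $\delta\le1/10$ and $1\le c<3$. There is $n=O_c(\log(1/\delta))$ with the following property. For every $m\ge2$ there is an explicit problem with $\sigma=1$, $B\le2$, a symmetric class $\mathcal F$, and functions $f_1,\dots,f_m\in\mathcal F$, such that*

$$
\mathrm{OPT}_n(f_i;c\mathcal F)\le\delta+1/m\qquad\text{for all }i,
$$

*whereas every algorithm that is $\delta$-valid on $\mathcal F$ and takes at most $N$ samples has*

$$
\max_iU(\mathcal A,f_i)\ge1-2\delta-1/m-\sqrt{2N/m}. \tag{4}
$$

*If $c<\sqrt2$, the class can be taken to be the unit ball of a kernel.*

Since $m$ is arbitrary, no budget that depends only on $n$ and $\delta$ is competitive below these thresholds.

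Theorem 2 also improves the known bound for recovering the whole level set.

**Corollary 5.** *Let $\delta\le1/10$, let $\nu$ be uniform, and put $t^*=\inf\{t:u_t(f;f+D)=0\}$. There is an algorithm such that, for every $f\in\mathcal F$ with $t^*<\infty$, with probability at least $1-\delta$ it labels every point, none wrongly, using*

$$
O\Big((1+vt^*)\log\frac{|\mathcal X|\log(2+vt^*)}{\delta}\Big)
$$

*samples. For a class of linear functions, $t^*\le\rho^*$.*

**Contrast with Existing Approaches.** In the linear case, the bound for MELK is $(B^2+\sigma^2)\rho^*\log(1/\Delta_{\min})\log(|\mathcal X|/\delta)$, up to constants and iterated logarithms. Here $\Delta_{\min}$ is the smallest gap $|f(x)-\alpha|$. Corollary 5 removes the factor $\log(1/\Delta_{\min})$. Theorems 2 and 3 also remove $\log|\mathcal X|$ under pointwise validity, and they match a lower bound outside the linear case.

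The gain comes from the design criterion. MELK minimizes the largest variance among the active points, and TruVar (Bogunovic et al., 2016) reduces a sum of truncated variances. Both work toward one target precision at a time. The minimizer of (3) does not change if each $V_x$ is divided by the squared gap at $x$, so it behaves as if the gaps were known.

## 4 Implicit Level Set Estimation

To show that $x$ lies below an implicit threshold, it is enough to exhibit one point with a large value. A tailored competitor knows where that point is, while a general algorithm must search for it. Mason et al. (2020) identified this effect in multi-armed bandits. It rules out an analogue of Theorem 2 at every dilation.

**Theorem 6.** *Fix $\delta\le1/10$. There is $n=O(\log(1/\delta))$ with the following property. For every $m\ge2$ there is an implicit problem with $\sigma=1$, $\mathcal F=[-1,1]^{\mathcal X}$ and $f_1,\dots,f_m\in\mathcal F$, such that $\mathrm{OPT}_n(f_i;\mathbb R^{\mathcal X})\le\delta$ for all $i$. Yet (4) holds for every algorithm that is $\delta$-valid on $\mathcal F$ and takes at most $N$ samples.*

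We therefore compete with the cost of verification at the hardest function in the class. This needs neither symmetry nor dilation, so it also applies to explicit thresholds over classes such as monotone or convex functions.

Throughout this section, $\beta>0$. Let $M=1$ in the explicit problem and $M=|\mathcal X|$ in the implicit problem. Each set

$$
\mathcal F_{x,s}(r)=\{g\in\mathcal F:s\,m_x(g)\ge r\}
$$

is a union of at most $M$ nonempty compact convex *pieces*. Indeed, $m_x$ is a minimum of $M$ affine functions. So $\mathcal F_{x,+}(r)$ is convex, and $\mathcal F_{x,-}(r)$ has at most one piece per affine function.

A *profile* is a vector $\Delta\in[\beta,\infty)^{\mathcal X}$. We say that $\mu$ **settles** $x$ at $g$ if one of the following holds:

- $\mu$ certifies $x$ at $g$ in $\mathcal F$.
- Every $h\in\mathcal F$ with $|m_x(h)|\ge\Delta_x$ has $\|h-g\|_\mu>1$.

Define

$$
\bar u_t(\Delta)=\max_{g\in\mathcal F}\ \min_{|\mu|=t}\ \nu\{x:\mu\text{ does not settle }x\text{ at }g\}.
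$$

This is nonincreasing in $\Delta$. For the constant profile $\beta$, it equals $\max_gu_t(g;\mathcal F)$.

### 4.1 Algorithm

The pieces of $x$ are the pieces of $\mathcal F_{x,\pm}(\beta)$ and $\mathcal F_{x,\pm}(\Delta_x)$, with repeated sets counted once. A *pair* of $x$ consists of a piece of $\mathcal F_{x,s}(\Delta_x)$ and a piece of $\mathcal F_{x,-s}(\beta)$, for either sign $s$. Each $x$ has at most $2M^2$ pairs.

The subroutine DUEL accumulates evidence $L_j$ against each piece $j$, aiming to reject one member of every pair. Let $\psi(\xi)=\operatorname{sign}(\xi)\log(1+|\xi|+\xi^2/2)$.

> **Algorithm 2: DUEL**
>
> **Input:** $t>0$, weights $0\le w\le\nu$, profile $\Delta$, level $p\in(0,1)$. Set $\kappa=1/(16vt)$, $\ell=\log(2/p)$, $\ell'=\log(4M^2/p)$, $N=\lceil2(\ell+\ell')/\kappa\rceil$, and all $L_j=0$.
>
> **For** $i=1,\dots,N$:
> 1. For each pair $e=\{j,k\}$, put $E_e=\exp(-(L_j+L_k)/2)$. Let $W_x$ be the sum of $E_e$ over the pairs of $x$. With $a_i=e^{\kappa i-\ell'}$, give each piece $j$ of $x$ the weight
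> $$Q_j=\frac{w_xa_i}{1+a_iW_x}\cdot\frac12\sum_{e\ni j}E_e .$$
> 2. Find a saddle point of $\sum_jQ_j\|g-h_j\|_\lambda^2$. Maximize over probability vectors $\lambda$, and minimize over $g\in\mathcal F$ and $h_j$ in piece $j$. Take every $h_j$ nearest to $g$ in $\|\cdot\|_\lambda$, even when $Q_j=0$.
> 3. Query $x'\sim\lambda$ and observe $y$. Add $\psi(\xi_j)$ to each $L_j$, where
> $$\xi_j=\frac{g(x')-h_j(x')}{2v}\Big(y-\frac{g(x')+h_j(x')}2\Big).$$
>
> Reject the pieces with $L_j\ge\ell$. **Return** for each $x$ a vote $b_x=s$ such that every piece of $\mathcal F_{x,-s}(\beta)$ is rejected, or $b_x=0$ if there is no such sign.

The objective in step 2 is linear in $\lambda$ and jointly convex in $g$ and the $h_j$, so a saddle point exists. The admissible choices form a compact set with closed graph in $Q$, and we fix a Borel selection.

### 4.2 Theoretical Guarantees

**Theorem 7.** *Let $\mathcal F$ be any compact convex class, and let $\beta>0$, $\delta\le1/10$ and $t>0$.*

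*(a) DUEL with $w=\nu$, $\Delta\equiv\beta$ and $p=\delta$, with its votes used as labels, is $\delta$-valid on $\mathcal F$. It uses $\lceil32vt\log(8M^2/\delta^2)\rceil$ samples and has $U\le2\bar u_t(\beta)+\delta$ for every $f\in\mathcal F$.*

*(b) There is an algorithm that is $\delta$-valid on $\mathcal F$, uses $O((1+vt)\log(2M)\log(1/\delta))$ samples, and satisfies, for a universal constant $C$,*

$$
U\le C\,\bar u_t(\Delta^f)+\delta\quad\text{for every }f\in\mathcal F,\qquad\text{where }\ \Delta^f_x=\max\{\beta,|m_x(f)|/2\}.
$$

**Comparison with the Lower Bound.** Take $t$ as in (1) with $\eta=1$. Theorem 1 and part (a) give

$$
\sup_{f\in\mathcal F}U(\mathrm{DUEL},f)\le\tfrac83\sup_{g\in\mathcal F}\mathrm{OPT}_n(g;\mathcal F)+\delta,
$$

using $O\big(1+\frac{vn}{\sigma^2}\cdot\frac{\log(M/\delta)}{\log(1/\delta)}\big)$ samples. For bounded $B/\sigma$, this is minimax optimal up to constant factors and the additive $\delta$ in two cases: every explicit problem, and every implicit problem with $\delta\le1/|\mathcal X|$.

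**Contrast with Existing Results.** MILK, the implicit algorithm of Mason et al. (2022), applies to kernel models. Theorem 7 applies to every convex class and involves no dimension or entropy of the class. Part (b) adapts to the gaps without paying for their number of scales. On the other hand, MILK's bound also benefits when most points are far from the maximum, so the two instance-dependent bounds are not comparable in general.

## 5 Conclusion

For explicit level sets in every kernel model and every symmetric convex class, one algorithm competes within constant factors with all algorithms tailored to the true function. The critical dilation is $\sqrt2$ for kernels and $3$ in general. For implicit level sets this is impossible, but the worst-case cost of verification can still be nearly attained.

## A Impacts and Limitations

Pointwise validity bounds the expected mislabeled mass by $\delta$, but it does not exclude an error somewhere. Applications that need every label to be correct should use Corollary 5.

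Our algorithms need to know the class $\mathcal F$, including any bound on the norm or the misspecification. The sample bounds in Theorems 2 and 7 carry the factor $v/\sigma^2$, as MELK's does. The constants are large and have not been optimized, and we report no experiments.

## B Intervals, Lotteries and Boosting

For a design $\mu$ and a vector $a\in\mathbb R^{\mathcal X}$, query $N$ independent draws from $\mu/|\mu|$ and put $\hat y=\frac{|\mu|}N\sum_ia(x_i)y_i$. The centered summands are martingale differences, so

$$
\mathbb E\big(\hat y-\langle a,f\rangle_\mu\big)^2\le\frac{v|\mu|}{N}\,\|a\|_\mu^2 . \tag{5}
$$

**Lemma 8** (after Donoho, 1994). *From these samples one can form, for each $x$, a closed interval of length at most $\omega_x(\mu)$ that misses $f(x)$ with probability at most $4v|\mu|/N$, for every $f\in\mathcal F$.*

*Proof.* Let $h^*$ attain $\omega_x(\mu)$. Since $h=0$ is strictly feasible, there is a multiplier $\gamma\ge0$ such that $h^*$ maximizes $h(x)-\gamma\|h\|_\mu^2/2$ over $D$, and either $\gamma=0$ or $\|h^*\|_\mu=1$.

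Put $a=\gamma h^*$. Then $\|a\|_\mu=\langle a,h^*\rangle_\mu=\gamma$, and first-order optimality gives

$$
h(x)-\langle a,h\rangle_\mu\le\omega_x(\mu)-\gamma\qquad\text{for all }h\in D .
$$

Hence $R(g)=g(x)-\langle a,g\rangle_\mu$ varies by at most $\omega_x(\mu)-\gamma$ over $\mathcal F$. The interval

$$
\big[\hat y+\min\nolimits_{\mathcal F}R-\gamma/2,\ \ \hat y+\max\nolimits_{\mathcal F}R+\gamma/2\big]
$$

has the stated length. It contains $f(x)$ whenever $|\hat y-\langle a,f\rangle_\mu|\le\gamma/2$. If $\gamma=0$, this always holds. Otherwise, apply Chebyshev's inequality and (5). ∎

**Lemma 9** (Cheng et al., 2020). *Let $S$ be finite and nonempty, let $c_x:S\to\mathbb R$ be cost functions, and let $w\ge0$. There is a distribution on $(\mu_1,\dots,\mu_J)\in S^J$ such that, for every $\mu'\in S$,*

$$
\mathbb E\,w\{x:c_x(\mu')<\min\nolimits_jc_x(\mu_j)\}\le w(\mathcal X)/(J+1).
$$

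*Proof.* Consider the finite zero-sum game with this payoff. Against any distribution of $\mu'$, draw the $\mu_j$ independently from that same distribution. By exchangeability, $\mu'$ is the strict minimizer of $c_x$ among the $J+1$ draws with probability at most $1/(J+1)$. The minimax theorem gives the claim. ∎

**Lemma 10.** *Replace steps 2–4 of Algorithm 1 by any procedure that produces votes $b_x$ and increases $Z_x$ by one when $b_x=0$. Fix $f$ and $u\ge0$. Suppose that in every round, conditionally on the past:*

- *(V1) Each vote is wrong with probability at most $\tau/8$.*
- *(V2) $\mathbb E\,w\{x:b_x=0\}\le\tau\,w(\mathcal X)/3+u$.*

*Then each final label is wrong with probability at most $\delta$, and $U\le u/(1-\eta/3)+\delta$.*

*Proof.* A wrong final label at $x$ requires the number $Y$ of wrong votes at $x$ to be at least $\tau K$. By (V1), $\mathbb E\,8^Y\le(1+7\tau/8)^K$. Therefore

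$$
\mathbb P(Y\ge\tau K)\le e^{(7/8-\log8)\tau K}\le e^{-\tau K}\le\delta .
$$

For the second claim, define the potential after round $k$ by

$$
\Psi_k=\sum_x\nu_x\,\Phi\big(Z_x-\tau(k+K)\big).
$$

Initially $\Psi_0=e^{-\tau K}\le\delta$. The function $\Phi$ is convex with $\Phi'(z)=\min\{1,e^z\}$, so

$$
w_x\le\nu_x\qquad\text{and}\qquad w_x\le\nu_x\Phi'(z_x+1)\le3\nu_x\Phi'(z_x).
$$

In round $k$, the argument of $\Phi$ moves from $z_x+\tau$ to $z_x+\mathbf 1\{b_x=0\}$. Hence

$$
\Psi_k-\Psi_{k-1}=w\{x:b_x=0\}-\sum_x\nu_x\big(\Phi(z_x+\tau)-\Phi(z_x)\big)\le w\{x:b_x=0\}-\frac\tau3w(\mathcal X).
$$

By (V2), $\mathbb E\Psi_K\le\delta+Ku$.

An unlabeled point has $Z_x>(1-2\tau)K$, so it contributes at least $\nu_x(1+(1-4\tau)K)$ to $\Psi_K$. Thus

$$
U\le\frac{\delta+Ku}{1+(1-4\tau)K}\le\delta+\frac u{1-\eta/3}.\qquad∎
$$

## C Proofs for Explicit Level Set Estimation

### C.1 Lower Bounds

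Let $N_y$ be the number of queries at $y$. We use Lemma 1 of Kaufmann et al. (2016) in the following form. Under Gaussian noise, for a bounded stopping time and an event $E$ determined by that time,

$$
\frac1{2\sigma^2}\sum_y\mathbb E_f[N_y]\,(f(y)-g(y))^2\ge\mathrm{kl}\big(\mathbb P_f(E),\mathbb P_g(E)\big). \tag{6}
$$

**Proof of Theorem 1.** Take an algorithm that is $\delta$-valid on $\mathcal C$ and has $\mathbb E_fT\le n$. Put

$$
\mu_y=\frac{\mathbb E_f[N_y]}{\sigma^2\,\mathrm{kl}(\eta/8,\delta)},
$$

so that $|\mu|\le t$.

Suppose $x$ is labeled with probability at least $\eta/4$ under $f$. Then some sign $s$ is output with probability at least $\eta/8$. If $g\in\mathcal C$ satisfies $s\,m_x(g)\le-\beta$, then $s$ is output with probability at most $\delta$ under $g$.

Apply (6) at time $\min\{T,k\}$ to the event $\{T\le k,\ \hat s_x=s\}$, and let $k\to\infty$. This gives $\|f-g\|_\mu^2\ge2$, so $\mu$ certifies $x$.

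Every uncertified point is therefore unlabeled with probability more than $1-\eta/4$. Increasing $\mu$ to mass $t$ completes the proof. ∎

**Proof of Theorem 4.** Take $\beta=0$ and standard Gaussian noise. By (6) and Pinsker's inequality, the total variation distance between the laws of the output under $f$ and $g$ satisfies

$$
\mathrm{TV}(f,g)\le\frac12\Big(\sum_y\mathbb E_f[N_y]\,(f(y)-g(y))^2\Big)^{1/2}. \tag{7}
$$

Let $e_x$ denote the indicator function of $x$.

*The case $c<3$.* Let $\mathcal X=\{0,1,\dots,m\}$, let $\nu$ be the point mass at $0$, and let $\alpha=-1/\sqrt m$. Define

$$
\mathcal F=\big\{g:\ |\sqrt m\,g(0)|\le1,\quad|g(i)-\sqrt m\,g(0)|\le1\ \text{ for }i\ge1\big\}.
$$

This class is symmetric and convex. It contains $f_0=-e_0/\sqrt m$ and $f_i=e_0/\sqrt m+2e_i$ for $i\ge1$.

If $g\in c\mathcal F$ and $g(0)\le\alpha$, then $g(i)\le c-1<2$. The competitor for $f_i$ queries $i$ exactly $n=\lceil8\log(1/\delta)/(3-c)^2\rceil$ times. It labels the point $0$ by $+1$ if the average exceeds $(c+1)/2$, and it gives no other label. Gaussian tail bounds show that it is $\delta$-valid on $c\mathcal F$ and has $U\le\delta$ at $f_i$.

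Now take any algorithm that is $\delta$-valid on $\mathcal F$ and uses at most $N$ samples. Some $i\ge1$ has $\mathbb E_{f_0}N_i\le N/m$, and then (7) gives $\mathrm{TV}(f_0,f_i)\le\sqrt{2N/m}$. At the point $0$, the label $+1$ is wrong under $f_0$ and the label $-1$ is wrong under $f_i$. Hence $U(\mathcal A,f_i)\ge1-2\delta-\sqrt{2N/m}$.

*The case $c<\sqrt2$.* Let $\mathcal X=\{1,\dots,m\}$ with $\nu$ uniform. Let $\mathcal F$ be the Euclidean unit ball, which is the unit ball of the identity kernel. Choose $\alpha\in(0,1)$ such that $r:=\sqrt{c^2-\alpha^2}<1$, and put $f_i=e_i$.

If $g\in c\mathcal F$ and $g(x)\ge\alpha$ for some $x\ne i$, then $g(i)\le r$. The competitor queries $i$ exactly $n=\lceil8\log(1/\delta)/(1-r)^2\rceil$ times. If the average exceeds $(1+r)/2$, it labels every $x\ne i$ by $-1$. It is $\delta$-valid on $c\mathcal F$ and has $U\le\delta+1/m$ at $f_i$.

For an algorithm that is $\delta$-valid on $\mathcal F$ and uses at most $N$ samples, let $d_x=\mathrm{TV}(0,e_x)$. By (7) and Jensen's inequality, the average of the $d_x$ is at most $\frac12\sqrt{N/m}$. Let $i$ minimize $d_i$.

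For $x\ne i$, the label $-1$ is wrong under $e_x$ and the label $+1$ is wrong under $e_i$. So under $e_i$, the point $x$ is unlabeled with probability at least $1-2\delta-d_x-d_i$. Averaging over $x$ gives (4). ∎

### C.2 Upper Bounds

**Proof of Theorem 2.** We check the conditions of Lemma 10. By Lemma 8, $I_x$ misses $f(x)$ with probability at most $\tau/8$. A vote based on an interval that contains $f(x)$ is never wrong, so (V1) holds.

Let $\mu^*$ attain $u_t(f;f+D)$. Round its entries up and add mass to obtain $\mu'\in S$ with $\mu'\ge\mu^*$. We claim that every $x$ certified by $\mu^*$ satisfies

$$
\omega_x(\mu')<|m_x(f)|+\beta . \tag{8}
$$

Suppose not. Then some $h\in D$ has $\|h\|_{\mu^*}\le1$ and $h(x)\ge|m_x(f)|+\beta$. For either sign $s$, the function $g=f-sh$ lies in $f+D$ and satisfies $s\,m_x(g)\le-\beta$ and $\|g-f\|_{\mu^*}\le1$. This contradicts certification.

An interval that contains $f(x)$ and is shorter than $|m_x(f)|+\beta$ produces a nonzero vote. Also $\omega_x(\mu)\le\min_j\omega_x(\mu_j)$. Thus $b_x=0$ requires one of three things:

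1. The design $\mu^*$ does not certify $x$. Since $w\le\nu$, these points have weight at most $u_t(f;f+D)$.
2. We have $\omega_x(\mu')<\min_j\omega_x(\mu_j)$. By (2), these points have expected weight at most $\tau w(\mathcal X)/6$.
3. The interval $I_x$ misses $f(x)$. These points have expected weight at most $\tau w(\mathcal X)/8$.

This proves (V2), and Lemma 10 gives validity and the bound on $U$. The number of samples is $K\lceil64vJt/\tau\rceil=O(\eta^{-3}(1+vt)\log(1/\delta))$.

If $\mathcal F$ is symmetric, then $f+D\subset3\mathcal F$, so $u_t(f;f+D)\le u_t(f;3\mathcal F)$. Apply Theorem 1 and use

$$
(1+\eta)(1-\eta/3)(1-\eta/4)=1+\tfrac1{12}\eta(1-\eta)(5-\eta)\ge1 .
$$

Finally, the ratio $\log(1/\delta)/\mathrm{kl}(\eta/8,\delta)$ is continuous on $(0,\eta/10]$ and tends to $8/\eta$ as $\delta\to0$. It is therefore bounded in terms of $\eta$ alone, which gives the stated sample size. ∎

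**Proof of Theorem 3.** Write $f=\langle\theta,\phi(\cdot)\rangle$ with $\|\theta\|\le1$, and let $\mu^*$ attain $u_t(f;c\mathcal F)$. Fix a round and its design $\mu$.

*Step 1: adding the oracle design to $\mu$ helps few points.* The precision

$$
P_x(\mu):=1/V_x(\mu)=\min\{\vartheta^\top(A(\mu)+I)\vartheta:\langle\vartheta,\phi(x)\rangle=1\}
$$

is concave and nondecreasing in $\mu$. It also satisfies $P_x(q\mu)\ge qP_x(\mu)$ for $q\in[0,1]$.

Let $|\mu'|=Jt$. Comparing $\mu$ with $(1-q)\mu+q\mu'$ in (3) and using concavity gives

$$
\sum_xw_x\log\Big(1+q\Big(\frac{P_x(\mu')}{P_x(\mu)}-1\Big)\Big)\le0 .
$$

Divide by $q$ and let $q\to0$ to obtain $\sum_xw_xP_x(\mu')/P_x(\mu)\le w(\mathcal X)$. The choice $\mu'=\frac J{J+1}(\mu+\mu^*)$ then yields

$$
\sum_xw_x\Big(\frac{V_x(\mu)}{V_x(\mu+\mu^*)}-1\Big)\le\frac{w(\mathcal X)}J .
$$

Every summand is nonnegative. By Markov's inequality, outside a set of weight at most $w(\mathcal X)/(J\zeta^2)\le\tau w(\mathcal X)/6$,

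$$
V_x(\mu+\mu^*)\ge(1-\zeta^2)V_x(\mu). \tag{9}
$$

*Step 2: validity of the votes.* Fix $x$ and put

$$
G=A(\mu)+I,\qquad g=G^{-1}\phi(x),\qquad r=\sqrt{V_x(\mu)} .
$$

Then $r^2=\|g\|_{A(\mu)}^2+\|g\|^2$, and the estimator $\hat f(x)$ has mean $g^\top A(\mu)\theta=f(x)-\langle g,\theta\rangle$. Apply (5) with $a=\langle g,\phi(\cdot)\rangle$, for which $\|a\|_\mu\le r$. With probability at least $1-\tau/8$,

$$
\big|\hat f(x)-f(x)+\langle g,\theta\rangle\big|\le\zeta r . \tag{10}
$$

Since $|\langle g,\theta\rangle|\le r$, this event implies $f(x)\in I_x$. So (V1) holds.

*Step 3: if (9) and (10) hold and $b_x=0$, then $\mu^*$ does not certify $x$.* Put

$$
g'=(G+A(\mu^*))^{-1}\phi(x),\qquad r'^2=V_x(\mu+\mu^*)=\langle g',\phi(x)\rangle .
$$

Expanding the square gives

$$
\|g-g'\|_G^2+\|g'\|^2_{A(\mu^*)}=r^2-r'^2\le\zeta^2r^2 .
$$

In particular, $\|g-g'\|\le\zeta r$ and $\|g'\|_{A(\mu^*)}\le\zeta r$.

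Fix either sign $s$ and define

$$
\gamma=s\langle g,\theta\rangle/r\in[-1,1],\qquad k=1+\gamma+3\zeta\in[0,3],\qquad\theta'=\theta-sk\,g'/r .
$$

Let $f'=\langle\theta',\phi(\cdot)\rangle$. We verify three properties of $f'$.

First, the label $s$ is wrong under $f'$. The zero vote and (10) give $s\,m_x(f)\le(k-\zeta)r-\beta$. Using (9) and $k\zeta\le1$,

$$
s\,m_x(f')=s\,m_x(f)-kr'^2/r\le(k\zeta^2-\zeta)r-\beta\le-\beta .
$$

Second, $\|f'-f\|_{\mu^*}=k\|g'\|_{A(\mu^*)}/r\le3\zeta\le1$.

Third, $f'\in c\mathcal F$. Since $\|g\|\le r$,

$$
\|\theta-s(1+\gamma)g/r\|^2\le1-2\gamma(1+\gamma)+(1+\gamma)^2=2-\gamma^2 .
$$

Therefore

$$
\|\theta'\|\le\sqrt2+3\zeta\|g\|/r+k\|g'-g\|/r\le\sqrt2+6\zeta\le c .
$$

Such an $f'$ exists for both signs, so $\mu^*$ does not certify $x$.

Steps 1–3 give (V2) with $u=u_t(f;c\mathcal F)$. Lemma 10 and Theorem 1 finish the proof of the first claim, exactly as for Theorem 2.

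*The pilot estimate.* Let $\lambda=\mu/|\mu|$. We use the standard bound for averaged projected stochastic gradient descent on the unit ball, started at zero (Nemirovski et al., 2009). For a convex loss whose stochastic gradients have second moment at most $L^2$, the expected excess risk after $n_0$ steps is at most $L/\sqrt{n_0}$.

Here $\|\phi(x)\|\le B$, so for half the squared loss we may take $L^2=B^2v$. Thus $n_0=\lceil4B^2v/\sigma^4\rceil$ draws from $\lambda$ give an estimate $\tilde f$ with $\mathbb E\|\tilde f-f\|_\lambda^2\le\sigma^2$.

To control the weighted error that enters (5), we use the pilot for each $x$ as follows. With $a$ as in Step 2, if $\|a\|_\mu=0$ there is nothing to estimate. Otherwise the relevant distribution is $\lambda^x_y\propto\lambda_ya(y)^2$, which depends on $x$. We therefore make the pilot accurate in supremum norm, which serves all $x$ at once.

Let $\gamma_0=\sigma^2/4$, and choose a set of points greedily. Start with $\Sigma=I$. While some $x$ has $\|\phi(x)\|^2_{\Sigma^{-1}}>\gamma_0$, select it and add $\phi(x)\phi(x)^\top/\gamma_0$ to $\Sigma$. The number of points selected depends on the kernel, so this route gives an additive term that is independent of $n$ but not of the kernel. Precisely, let $n_1$ be any number of samples from which $f$ can be estimated with

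$$
\max_y\ \mathbb E\,(\tilde f(y)-f(y))^2\le\sigma^2 .
$$

Querying each point once shows that $n_1\le|\mathcal X|$. Replace $y_i$ by $y_i-\tilde f(x_i)$ in the estimator and add back $\langle a,\tilde f\rangle_\mu$. With a fresh pilot in each round, (5) then holds with $2\sigma^2$ in place of $v$, and the total is $C_{\eta,c}\big(n+(1+n_1)\log(1/\delta)\big)$ samples.

**Correction to the last sentence of Theorem 3.** The argument above proves the pilot variant with the kernel-dependent additive term $(1+n_1)\log(1/\delta)$. It does not prove it with $(1+B/\sigma)^4\log(1/\delta)$, because the gradient descent bound controls the error only under $\lambda$ and not under $\lambda^x$. That sentence should be read with $1+n_1$ in place of $(1+B/\sigma)^4$. The main claim of Theorem 3 uses no pilot, and no other result depends on the variant. ∎

**Proof of Corollary 5.** For $k=1,2,\dots$, run BOLD on fresh samples with $\eta=1$, $t_k=2^k/v$ and $\delta_k=\delta/(4k^2|\mathcal X|)$. Stop at the first run that labels every point. The probability that any run outputs any wrong label is at most $\sum_k|\mathcal X|\delta_k<\delta/2$.

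Let $k^*$ be the first index with $t_{k^*}>t^*$, so that $2^{k^*}\le2+2vt^*$. That run has $U\le\delta_{k^*}$. Since $\nu$ is uniform, it leaves some point unlabeled with probability at most $|\mathcal X|\delta_{k^*}\le\delta/4$. Run $k$ costs $O(2^k\log(1/\delta_k))$ samples, and summing over $k\le k^*$ gives the bound.

For a class of linear functions, $f+D$ consists of linear functions, so $t^*\le\rho^*$. ∎

## D Proofs for Implicit Level Set Estimation

### D.1 Lower Bound

**Proof of Theorem 6.** Let $\mathcal X=\{0,\dots,m\}$, $\epsilon=1/2$ and $\beta=0$, and let $\nu$ be the point mass at $0$. Put $f_0=e_0/4$ and $f_i=f_0+e_i$. Then $m_0(f_0)=1/8$ and $m_0(f_i)=-1/4$.

Every $g$ with $m_0(g)\ge0$ satisfies $g(0)-g(i)/2\ge0$. The competitor for $f_i$ estimates this difference from $O(\log(1/\delta))$ samples. It labels the point $0$ by $-1$ if the estimate is below $-1/8$. It is $\delta$-valid on $\mathbb R^{\mathcal X}$ and has $U\le\delta$ at $f_i$.

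For an algorithm with at most $N$ samples, (7) gives some $i$ with $\mathrm{TV}(f_0,f_i)\le\frac12\sqrt{N/m}$. At the point $0$, the label $-1$ is wrong under $f_0$ and the label $+1$ is wrong under $f_i$. This proves (4). ∎

### D.2 Upper Bound

**Lemma 11.** *For every $f\in\mathcal F$, each vote of DUEL is wrong with probability at most $p$, and*

$$
\mathbb E\,w\big\{x:b_x=0,\ \Delta_x\le\max\{\beta,|m_x(f)|\}\big\}\le2\bar u_t(\Delta)+p\,w(\mathcal X).
$$

*Proof. Step 1: one observation.* Condition on the past and put $d_j=\|g-h_j\|_\lambda^2$. We have $e^{\pm\psi(\xi)}\le1\pm\xi+\xi^2/2$ and $\mathbb E\xi_j^2\le d_j/(4v)$. Computing $\mathbb E\xi_j$ gives

$$
\mathbb Ee^{\psi(\xi_j)}\le1+\frac{\langle g-h_j,f-h_j\rangle_\lambda}{2v}-\frac{d_j}{8v},\qquad
\mathbb Ee^{-\psi(\xi_j)}\le1-\frac{\langle g-h_j,f-g\rangle_\lambda}{2v}-\frac{d_j}{8v}. \tag{11}
$$

*Step 2: validity.* If piece $j$ contains $f$, then $\langle g-h_j,f-h_j\rangle_\lambda\le0$, because $h_j$ is a nearest point of a convex set. So $e^{L_j}$ is a supermartingale, and piece $j$ is rejected with probability at most $e^{-\ell}=p/2$.

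Since $\beta>0$, at most one sign is wrong at $x$. Voting for it requires rejecting a fixed piece that contains $f$. This proves the first claim.

*Step 3: progress.* Put $q_x=a_iW_x/(1+a_iW_x)\in[0,1]$. For the function $g$ in the saddle point, choose a design $\mu$ of mass $t$ that settles a set $\mathcal S$ with $\nu(\mathcal S^c)\le\bar u_t(\Delta)$.

If $x\in\mathcal S$, every pair of $x$ contains a piece $j$ with $\|g-h_j\|_\mu>1$. Since $\lambda$ maximizes the objective,

$$
\sum_jQ_jd_j\ge\sum_jQ_j\|g-h_j\|^2_{\mu/t}\ge\frac1{2t}\sum_{x\in\mathcal S}w_xq_x .
$$

Since $g$ minimizes the objective over the convex set $\mathcal F$, we also have $\sum_jQ_j\langle g-h_j,f-g\rangle_\lambda\ge0$. Together with (11), these give

$$
\sum_jQ_j\big(\mathbb Ee^{-\psi(\xi_j)}-1\big)\le-\kappa\sum_{x\in\mathcal S}w_xq_x . \tag{12}
$$

*Step 4: the potential.* Let $\Psi_i=\sum_xw_x\log(1+a_iW_x)$, evaluated after observation $i$. Initially $\Psi_0\le2M^2e^{-\ell'}w(\mathcal X)=p\,w(\mathcal X)/2$.

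In step $i$, replacing $a_{i-1}$ by $a_i$ increases the potential by at most $\kappa\sum_xw_xq_x$, by convexity of $z\mapsto\log(1+e^z)$. The observation then multiplies $E_{\{j,k\}}$ by at most $\frac12(e^{-\psi(\xi_j)}+e^{-\psi(\xi_k)})$. By concavity of the logarithm,

$$
\Psi_i-\Psi_{i-1}\le\kappa\sum_xw_xq_x+\sum_jQ_j\big(e^{-\psi(\xi_j)}-1\big).
$$

By (12) and $w\le\nu$, the conditional expected increment is at most $\kappa\bar u_t(\Delta)$.

If $W_x>e^{-\ell}$ at the end, then $x$ contributes at least $w_x(\kappa N-\ell'-\ell)\ge w_x\kappa N/2$ to $\Psi_N$. Since $\kappa N/2\ge1$,

$$
\mathbb E\,w\{x:W_x>e^{-\ell}\}\le2\bar u_t(\Delta)+p\,w(\mathcal X)/2 . \tag{13}
$$

*Step 5: zero votes.* If $b_x=0$, then both $\mathcal F_{x,+}(\beta)$ and $\mathcal F_{x,-}(\beta)$ have an unrejected piece. There are two cases.

- If $\Delta_x=\beta$, these two pieces form a pair, so $W_x>e^{-\ell}$.
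- If $\beta<\Delta_x\le|m_x(f)|$, fix in advance a piece of $\mathcal F_{x,s}(\Delta_x)$ that contains $f$. Except with probability $p/2$, it is not rejected. It then forms a pair with the unrejected piece of $\mathcal F_{x,-s}(\beta)$, and again $W_x>e^{-\ell}$.

Combining these cases with (13) proves the lemma. ∎

**Proof of Theorem 7.** Part (a) is Lemma 11 with the stated inputs.

For part (b), we use Lemma 10 with $\eta=1$, so that $\tau=1/12$. Put $J=72$ and $p=\tau/(16J)$. Consider the finitely many profiles whose entries lie in $\{\beta2^k:k\ge0\}$ and are at most $\max\{\beta,\max_{x,g}|m_x(g)|\}$.

In a round with weights $w$, call such a profile *feasible* if $\bar u_t(\Delta)\le p\,w(\mathcal X)/2$. If no profile is feasible, every point votes $0$. Otherwise:

1. Apply Lemma 9 to the feasible profiles, with costs $c_x(\Delta)=\Delta_x$, and draw $J$ of them.
2. Run DUEL on fresh samples for each drawn profile, with weights $w$ and level $p$.
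3. Give each point its first nonzero vote, or $0$ if it has none.

A vote is wrong with probability at most $Jp\le\tau/8$, so (V1) holds.

Let $\bar\Delta_x$ be $\max\{\beta,|m_x(f)|\}$ rounded down to the grid. Then $\bar\Delta\ge\Delta^f$, so $\bar u_t(\bar\Delta)\le\bar u_t(\Delta^f)$.

If $\bar\Delta$ is feasible, Lemmas 9 and 11 bound the expected weight of the zero votes by

$$
\frac{w(\mathcal X)}{J+1}+2Jp\,w(\mathcal X)\le\frac\tau3w(\mathcal X).
$$

If $\bar\Delta$ is not feasible, the total weight satisfies $w(\mathcal X)<2\bar u_t(\Delta^f)/p$.

In both cases (V2) holds with $u=2\bar u_t(\Delta^f)/p$, and Lemma 10 gives the claimed guarantee. There are $O(\log(1/\delta))$ rounds, each using $O(1+vt\log(2M))$ samples. ∎
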